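# The Worst-Case Advantage of Conditional Plans in Chain Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A sensor that can afford only a few measurements may follow a fixed timetable, or let each reading determine when the next is taken. Krause and Guestrin (2009) gave dynamic programs for both options on chain graphical models and compared them empirically. In this paper, we determine how far a conditional plan can improve on an optimal fixed subset. We consider possibly nonstationary chains with $d$ states per variable, $B$ exact observations of unit cost, and convex local rewards, with performance measured as the gain over observing nothing.

For filtering, the worst-case ratio is exactly $\frac1B\binom{B+d-1}{d}$. Moreover, $\binom{B+d-1}{d}$ fixed observations can match any plan with $B$ observations, however long the chain is, and no smaller number always suffices. For smoothing and each fixed $d\ge2$, the worst-case ratio is $\Theta(2^BB^{2d-5})$. Thus, although a plan can have $d^B$ outcomes, its advantage is polynomial in $B$ for filtering, and exponential with base two for smoothing.

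Our lower bounds use decision-theoretic rewards. For filtering, one additional state yields the same lower bound for unweighted residual entropy.

## 1. Introduction

Consider a battery-powered sensor that may measure the temperature of a room only $B$ times. The simplest design fixes the measurement times beforehand. A more elaborate design follows a *conditional plan*, in which an unusual morning reading may lead to a different afternoon schedule. Timetables are easier to store and coordinate, so one would like to know how much they can lose.

Krause and Guestrin (2009) formalized these designs as *subset selection* and *conditional planning*, and developed the VoIDP algorithms for chain graphical models. They distinguished *filtering*, where time only moves forward, from *smoothing*, where variables can be inspected in any order, as when an expert labels a sequence. Their temperature experiment indicates that plans can outperform optimal subsets, but they give no bound on the difference.

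The worst-case ratio between the two optima is called the *adaptivity gap*. For independent observations and monotone submodular objectives it is a small constant (Asadpour & Nazerzadeh, 2016; Bradac, Singla, & Zuzic, 2019). These results do not apply to chains, where one observation can reveal which others are worth making. Counting the nodes of a plan suggests that the gap could be about $d^B$ when variables have $d$ states.

We show that the Markov property rules out most of this growth, and we construct chains that attain what remains. For unit-cost observations and convex local rewards, the gaps are as follows.

| States | Filtering | Smoothing |
|---|---|---|
| $2$ | $(B+1)/2$ | $\Theta(2^B/B)$ |
| $3$ | $(B+1)(B+2)/6$ | $\Theta(2^BB)$ |
| any fixed $d\ge2$ | $\frac1B\binom{B+d-1}{d}$ | $\Theta(2^BB^{2d-5})$ |

In this setting, our contributions are:

- We determine the filtering gap exactly for all $d$ and $B$, along with the number of fixed observations needed to replace a plan.
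- We determine the smoothing gap up to a factor depending only on $d$.
- We extend the filtering lower bound to residual entropy, using one more state, and show that the smoothing upper bound fails on trees when $d\ge4$.

## 2. Problem Statement

Let $X_1,\dots,X_n$ be a Markov chain in which each variable has at most $d\ge2$ states. Transition probabilities may depend on the index. We discard states of probability zero, and add constant variables $X_0=X_{n+1}=*$, which count as observed from the start. Observing a variable reveals its value and costs one unit. There are no penalties.

A *plan* $\pi$ with budget $B$ is a decision tree of depth at most $B$ that never requests an index twice. In *smoothing*, the order of requests is unrestricted, and the posterior of $X_j$ uses all observations. In *filtering*, the requested indices must increase, and the posterior of $X_j$ uses only observations at indices up to $j$. A *subset* $\mathcal A$ is a plan whose requests do not depend on the answers. Randomization cannot improve either optimum.

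### 2.1 Optimization Criteria

Each variable has a *local reward* $R_j$, a real-valued convex function of the distribution of $X_j$. The main example is the *decision-theoretic* reward
$$R_j(p)=\max_a\sum_x p(x)U_j(a,x),$$
for a utility $U_j$ and finitely many actions $a$. Negative entropy and negative variance are also convex. The *gain* of a plan is
$$G(\pi)=\sum_{j=1}^nG_j(\pi),\qquad G_j(\pi)=\mathbb E\,R_j(\text{posterior of }X_j)-R_j(\text{prior of }X_j).$$
Gains are nonnegative by Jensen's inequality. They do not change when an affine function is added to $R_j$.

### 2.2 The Adaptivity Gap

Let $\Gamma^{flt}(d,B)$ be the least $\Gamma$ such that, in the filtering setting,
$$\max_{\pi\text{ with budget }B}G(\pi)\;\le\;\Gamma\max_{|\mathcal A|\le B}G(\mathcal A)$$
for all lengths $n$, all chains with at most $d$ states, and all convex local rewards. Define $\Gamma^{sm}(d,B)$ in the same way for smoothing. We write
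$$N(d,B)=\binom{B+d-1}{d}=\sum_{k=0}^{B-1}\binom{k+d-1}{k}.$$
Constants in $O_d$, $\Omega_d$ and $\Theta_d$ depend only on $d$.

## 3. Decomposing Chains into Merging Paths

Both of our upper bounds come from representing many conditional distributions of a chain at once. Consider maps
$$\varphi_t:\operatorname{dom}X_{t+1}\to\operatorname{dom}X_t,\qquad \psi_t:\operatorname{dom}X_t\to\operatorname{dom}X_{t+1}\qquad(0\le t\le n).$$
Starting from state $x$ at index $a$, the maps $\varphi$ trace a *backward path* to index $0$, and the maps $\psi$ trace a *forward path* to index $n+1$. Two paths with the same direction stay together once they meet.

**Lemma 1 (Merging paths).** *For every chain there are jointly distributed random maps $\varphi_t,\psi_t$ and real numbers $\kappa_t(x)$, called clocks, with the following properties.*

1. *If $a<b$ and $P(X_a=x,X_b=y)>0$, then the backward path from $(a,x)$ and the forward path from $(b,y)$ together have the law of $(X_0,\dots,X_a,X_b,\dots,X_{n+1})$ given $X_a=x,X_b=y$.*
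2. *Almost surely, the states at each index have distinct clocks, and applying $\varphi_t$ or $\psi_t$ never increases the clock.*

The proof is in the Appendix. Informally, a plan can find a rare event only if the event leaves a recognizable trace elsewhere in the chain. At most $d$ traces can pass through an index in one direction without merging. The clocks further restrict how traces in opposite directions can interact.

## 4. Chains on Which Conditional Plans Excel

### 4.1 From Search Problems to Value of Information

We first turn the ability to find designated values into gain.

**Lemma 2 (Alarms).** *Consider a Bayesian network on $n$ finite-valued variables, each with at least two values. Fix values $z_t$ with $P(X_t=z_t)>0$, a plan $\pi$, and $\eta>0$. There is a network on the same graph and domains, with decision-theoretic rewards, for which*
$$G(\mathcal A)=|\mathcal A|\ \text{ for all }\mathcal A,\qquad G(\pi)\ge\sum_tP(\pi\text{ observes }t\mid X_t=z_t)-\eta .$$
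*For chains, this holds in both filtering and smoothing.*

*Proof.* Mix every row of every conditional probability table with a small multiple of the uniform distribution. By continuity, we can make the displayed sum change by less than $\eta$. Call the new distribution $Q$, and let $\mu>0$ be the least probability it gives to a full assignment.

At each $t$, allow two actions. Passing has utility $0$. Raising an alarm has utility $1/Q(X_t=z_t)$ if $X_t=z_t$, and $-1/\mu^2$ otherwise.

If $t$ is unobserved, the posterior probability of $X_t\ne z_t$ is at least $\mu$. An alarm then has expected utility at most $1/\mu-\mu/\mu^2=0$. Hence the reward at $t$ is $1/Q(X_t=z_t)$ when $X_t=z_t$ is observed, and zero otherwise. Taking expectations proves both claims. □

We describe our chains by *words*. A word consists of $n$ dots, representing the variables, with one letter between each pair of consecutive dots. The letters are $\lhd_c$ and $\rhd_c$, with labels $c\in\{1,\dots,d\}$. The *signature* of dot $t$ is the following assignment, where an empty minimum equals $d$:

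- Dot $t$ has value $d$.
- A dot $s<t$ has the least label of a letter $\lhd$ between $s$ and $t$.
- A dot $s>t$ has the least label of a letter $\rhd$ between $t$ and $s$.

**Lemma 3 (Realizing signatures).** *For every word and $\eta>0$ there is a $d$-state chain such that, for every $t$, the event $X_t=d$ has positive probability, and conditioned on it the chain equals the signature of $t$ with probability at least $1-\eta$.*

*Proof.* Put $e_1(x)=n(x-1)$. If the letter following dot $t$ has label $c$, leave $e_{t+1}(x)=e_t(x)$ for $x\le c$. For $x>c$, subtract one if the letter is $\lhd_c$ and add one if it is $\rhd_c$. There are $n-1$ letters, so each $e_t$ is strictly increasing in $x$.

For small $\varepsilon>0$, let $P(X_1=x)$ be proportional to $\varepsilon^{e_1(x)}$, and use these transitions:

- At $\lhd_c$, state $c$ moves to each $x>c$ with probability $\varepsilon^{e_{t+1}(x)-e_{t+1}(c)}$ and otherwise stays. All other states stay.
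- At $\rhd_c$, each state $x>c$ stays with probability $\varepsilon$ and otherwise moves to $c$. All other states stay.

Induction gives $P(X_t=x)=(1+o(1))\varepsilon^{e_t(x)}$ as $\varepsilon\to0$. At $\lhd_c$, the forward kernel tends to the identity, and by Bayes' rule the backward kernel tends to the map $x\mapsto\min(x,c)$. At $\rhd_c$, these roles are exchanged. Starting from $X_t=d$, the limiting maps produce the signature of $t$. □

Say that a plan *solves* a word if, for every $t$, it observes $t$ when run on the signature of $t$. By Lemmas 2 and 3, if $\pi$ solves a word with $n$ dots, then for every $\eta>0$ there is a $d$-state instance with
$$G(\mathcal A)=|\mathcal A|\ \text{ for all }\mathcal A,\qquad G(\pi)\ge n-\eta. \tag{1}$$
It remains to find long words that can be solved with few observations.

### 4.2 A Construction for Filtering

For $1\le i\le d$, let $F(i,1)=\bullet$ and
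$$F(i,k)=\bullet\ \lhd_d\,F(d,k-1)\ \lhd_{d-1}\,F(d-1,k-1)\ \cdots\ \lhd_i\,F(i,k-1).$$
All labels in $F(i,k)$ are at least $i$. So for a dot in the subword $F(c,k-1)$, the signature gives the leading dot the value $c$. The plan observes the leading dot and continues in the indicated subword, stopping if there is none. It always moves forward, and it solves $F(i,k)$ with $k$ observations.

The dots of $F(1,B)$ correspond to the nondecreasing sequences over $\{1,\dots,d\}$ of length less than $B$. There are $N(d,B)$ of these, so (1) gives:

**Theorem 4 (Lower bound for filtering).** *For all $d\ge2$, $B\ge1$ and $\eta>0$, there is a $d$-state filtering instance with decision-theoretic rewards in which every subset has gain $|\mathcal A|$, while a plan with budget $B$ has gain at least $N(d,B)-\eta$.* □

### 4.3 A Construction for Smoothing

In smoothing, an observation can direct the plan to either side. We use one family of words for each of the $2d-3$ pairs in the list
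$$(1,2),(1,3),\dots,(1,d),(2,d),\dots,(d-1,d).$$
Let $S(i,j,1)=\bullet$. For $k\ge2$, abbreviate $S=S(i,j,k-1)$ and define
$$S(i,j,k)=\begin{cases}
S\ \rhd_j\ S(i,j+1,k-1)\ \rhd_{j+1}\ \bullet\ \lhd_i\ S, & j<d,\\[2pt]
S\ \rhd_d\ \bullet\ \lhd_{i+1}\ S(i+1,d,k-1)\ \lhd_i\ S, & j=d,\ i<d-1,\\[2pt]
S\ \rhd_d\ \bullet\ \lhd_{d-1}\ S, & j=d,\ i=d-1.
\end{cases}$$
In $S(i,j,k)$, every $\lhd$ has label at least $i$ and every $\rhd$ has label at least $j$. Taking the subwords from left to right, their signatures therefore give the displayed dot the values
$$(j,\ j+1,\ i),\qquad(d,\ i+1,\ i),\qquad(d,\ d-1)$$
in the three cases. In each case these values are distinct. One observation thus identifies the subword, and $k$ observations solve $S(i,j,k)$.

At each step of the recursion, two subwords keep the current pair. Unless that pair is the last in the list, one further subword advances to the next pair. Starting from $S(1,2,B)$, there are consequently $\binom km2^{k-m}$ dots at depth $k$ that have advanced $m\le2d-4$ times. Applying (1), we obtain:

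**Theorem 5 (Lower bound for smoothing).** *For all $d\ge2$ and $B\ge1$, already for decision-theoretic rewards,*
$$\Gamma^{sm}(d,B)\ \ge\ \frac1B\sum_{k=0}^{B-1}\ \sum_{m=0}^{\min(k,\,2d-4)}\binom km2^{k-m}\ =\ \Omega_d\!\left(2^BB^{2d-5}\right).\qquad\square$$

The plans in both constructions spend their entire remaining budget on one side of the latest observation. They are therefore among the plans that the VoIDP recursions search.

## 5. Theoretical Limits

Our examples are nearly deterministic, and they reward only variables that are observed directly. One might expect larger gaps from general transitions, or from rewards that rely on inference about unobserved variables. We now show that neither helps in filtering, and that in smoothing they can help only by a factor depending on $d$. The proofs are in the Appendix.

### 5.1 Replacing a Filtering Plan by a Timetable

**Theorem 6 (Simulation of filtering plans).** *For every chain with at most $d$ states and every filtering plan $\pi$ with budget $B$, there is a random subset $\mathcal T$, drawn independently of the chain's values, such that $|\mathcal T|\le N(d,B)$ and*
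$$\mathbb E\,G_j(\mathcal T)\ge G_j(\pi)$$
*simultaneously for every index $j$ and every convex reward $R_j$.*

The timetable contains each time at which the plan would next wake up, along any backward path of Lemma 1. Together with Theorem 4, this settles the filtering case.

**Corollary 7 (Exact gap for filtering).** *For all $d\ge2$ and $B\ge1$,*
$$\Gamma^{flt}(d,B)=\frac1B\binom{B+d-1}{d}.$$
*Furthermore, $N(d,B)$ is the least budget with which an optimal subset matches every filtering plan of budget $B$, on all $d$-state chains with convex local rewards.*

For example, on a binary chain of any length, an optimal timetable with $B(B+1)/2$ measurements is at least as good as every filtering plan with $B$ measurements.

### 5.2 The Limit for Smoothing

**Theorem 8 (Tight gap for smoothing).** *For every fixed $d\ge2$,*
$$\Gamma^{sm}(d,B)=\Theta_d\!\left(2^BB^{2d-5}\right).$$

The proof counts the sub-chains that a plan can isolate along the paths of Lemma 1. We show that its search consists of a bounded number of phases, each resembling binary search. The clocks imply that at most $2d-3$ phases along any branch can grow exponentially. This is exactly the number of pairs used in Section 4.3.

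## 6. Other Rewards and More General Graphical Models

Lemma 2 uses highly asymmetric utilities. In filtering, polynomial gaps also occur for the unweighted sum of residual entropies, the objective of Krause and Guestrin's temperature experiment.

**Proposition 9 (Residual entropy).** *Let $d\ge2$ and $B\ge1$. If every local reward is negative entropy, the filtering gap over chains with $d+1$ states lies between $N(d,B)/B$ and $N(d+1,B)/B$.*

The base two in Theorem 8 is specific to the chain structure.

**Proposition 10 (Trees).** *For $d\ge3$, the smoothing gap over tree graphical models with $d$ states and decision-theoretic rewards is at least $(d-1)^{B-1}/B$.*

## 7. Related Work

### 7.1 Value of Information in Graphical Models

The closest work is that of Krause and Guestrin (2009), from which we take the model and the decomposition of rewards between consecutive observations. For Gaussian processes, Krause and Guestrin (2007) bound the benefit of sequential design through the uncertainty in the kernel parameters. Krishnamurthy (2012) studies the structure of optimal sampling policies for a noisy Markov chain. We are not aware of earlier tight bounds on either of our gaps in terms of $d$ and $B$.

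### 7.2 Adaptivity Gaps

The systematic study of adaptivity gaps goes back to Dean, Goemans, and Vondrák (2008). For independent variables and monotone submodular objectives, the gap is $e/(e-1)$ under matroid constraints (Asadpour & Nazerzadeh, 2016) and $2$ under prefix-closed constraints (Bradac et al., 2019).

Correlation is known to permit large gaps. Ghuge, Moondra, and Singh (2026) give an example for a certification problem. Binary search for a threshold is the standard example in active learning (see, e.g., Dasgupta, 2005), and the case $d=2$ of Theorem 5 adapts it. Theorem 8 shows that any fixed number of additional states improves on this example by only a polynomial factor, and identifies its degree.

### 7.3 Couplings and Counting Arguments

Representing a chain by merging random maps is familiar from coupling from the past (Propp & Wilson, 1996). Our clocks use the classical exponential race, which also underlies the functional representation of Li and El Gamal (2018). We apply it to the rows and columns of the same array in order to couple the two directions of time. The recurrence in the proof of Theorem 6 resembles the size bound for decision trees of bounded rank (Ehrenfeucht & Haussler, 1989).

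## 8. Conclusions

For unit-cost observations and convex local rewards, we have determined how far optimal subset selection on chains can be improved by conditional planning. The answer is exact for filtering, and tight up to a factor depending on $d$ for smoothing.

These are worst-case results. Our examples use nonstationary transitions and very rare events, so they do not predict large gaps on typical data. We have not determined the gaps for stationary chains or the exact gap for residual entropy. The joint entropy and max-marginal criteria of Krause and Guestrin are not functions of single marginals and fall outside our setting.

## Appendix A

**Proof of Lemma 1.** Recall the following facts about independent exponential variables. Their minimum is exponential with the summed rate. The minimizing index is independent of the minimum and has probabilities proportional to the rates. Given both, the excesses of the other variables over the minimum are independent exponentials with their original rates. We interpret rate zero as the value $\infty$.

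Let $\kappa_0(*)$ be exponential with rate one. Suppose the clocks $\kappa_t(x)$ are independent exponentials with rates $P(X_t=x)$. For each $x$, using fresh randomness, do the following:

- Draw $\psi_t(x)$ from $P(X_{t+1}\mid X_t=x)$, and set $E_t(x,\psi_t(x))=\kappa_t(x)$.
- For every other $y$, set $E_t(x,y)$ to $\kappa_t(x)$ plus an exponential of rate $P(X_t=x,X_{t+1}=y)$.

By the facts above, the entries $E_t(x,y)$ are independent exponentials with rates $P(X_t=x,X_{t+1}=y)$. Define
$$\kappa_{t+1}(y)=\min_xE_t(x,y),\qquad\varphi_t(y)=\operatorname*{argmin}_xE_t(x,y).$$
The new clocks are independent exponentials with rates $P(X_{t+1}=y)$, so the construction can continue. Also, $\varphi_t(y)$ has law $P(X_t\mid X_{t+1}=y)$, and the map $\varphi_t$ is independent of the vector $\kappa_{t+1}$.

Everything constructed in later steps depends only on $\kappa_{t+1}$ and fresh randomness, and is thus independent of $\varphi_t$. The maps $\psi_t$ are mutually independent. Hence $\varphi_0,\dots,\varphi_{a-1},\psi_b,\dots,\psi_n$ are mutually independent for $a<b$. The Markov property now gives part 1.

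For part 2, clocks at one index are independent and continuous, hence almost surely distinct. Finally,
$$\kappa_{t+1}(\psi_t(x))\le E_t(x,\psi_t(x))=\kappa_t(x),\qquad \kappa_t(\varphi_t(y))\le E_t(\varphi_t(y),y)=\kappa_{t+1}(y).\qquad\square$$

**Proof of Theorem 6.** Let $\nu_u$ be the first index after $u$ that $\pi$ requests, or $\infty$ if there is none. It is a function of $X_0,\dots,X_u$. Draw the maps of Lemma 1 independently of the chain, and let $\nu(u,x)$ be the value of this function on the backward path from $(u,x)$. Define
$$\mathcal T=\{\nu(u,x):0\le u<n,\ x\in\operatorname{dom}X_u\}\setminus\{\infty\}.$$

*Size of $\mathcal T$.* Fix the maps. Say that $(a,x)$ has *depth $k$* if $\pi$, run on the backward path from $(a,x)$, makes its $k$th observation at $a$. Give $(0,*)$ depth zero. The pairs that have a depth form a tree, in which the parent of a pair is the preceding observation on its path. All children of $(a,x)$ lie at the index $\nu(a,x)$.

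If $(a,x')$ is the last observation on the backward path from $(u,x)$, then $\nu(u,x)=\nu(a,x')$. So $|\mathcal T|$ is at most the number of pairs of depth less than $B$.

For $a\le s\le n$, let $\Phi_s(a,x)$ be the set of states at $s$ whose backward paths pass through $(a,x)$. Call $\max_s|\Phi_s(a,x)|\in\{1,\dots,d\}$ the *width* of the pair. At each index, the sets of its children are disjoint subsets of its own set. Each child's sets are nonempty on an interval of indices, and these intervals have a common left end.

Order the children by decreasing length of this interval. Whenever the set of the $i$th child is nonempty, so are those of the first $i-1$ children. If the parent has width $p$, its $i$th child therefore has width at most $p-i+1$.

It follows by induction on $k$ that a pair of width at most $p$ has at most $\binom{k+p-1}{k}$ descendants exactly $k$ levels below it, since for $k\ge1$
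$$\sum_{q=1}^p\binom{k+q-2}{k-1}=\binom{k+p-1}{k}.$$
Summing over $k<B$ with $p=d$ gives $|\mathcal T|\le N(d,B)$.

*Gain of $\mathcal T$.* Fix $j$. For $u\le j$, let
$$M_u=P(X_j\mid X_u)=P(X_j\mid X_0,\dots,X_u).$$
This is a martingale, so by convexity, for $u<j$,
$$\Delta_u(X_u):=\mathbb E\left[R_j(M_{u+1})-R_j(M_u)\mid X_0,\dots,X_u\right]\ge0 .$$
The Markov property ensures that this quantity depends only on $X_u$.

Let $\sigma$ be the last index up to $j$ observed by $\pi$. The plan's posterior is $M_\sigma$, and $\sigma>u$ holds exactly when $\nu_u\le j$. Telescoping from $M_0$ to $M_\sigma$ and conditioning each term on $X_0,\dots,X_u$ gives
$$G_j(\pi)=\sum_{u<j}\sum_xP(X_u=x)\,\Delta_u(x)\,P(\nu_u\le j\mid X_u=x). \tag{2}$$
For a subset, this becomes
$$G_j(\mathcal A)=\sum_{u<j}\mathbf 1\{\mathcal A\cap(u,j]\ne\emptyset\}\ \mathbb E\,\Delta_u(X_u). \tag{3}$$
By Lemma 1 with $b=n+1$, for every $x$,
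$$P(\nu_u\le j\mid X_u=x)=P(\nu(u,x)\le j)\le P(\mathcal T\cap(u,j]\neq\emptyset).$$
Substituting this into (2) and comparing with (3) gives $G_j(\pi)\le\mathbb E\,G_j(\mathcal T)$. □

**Proof of Corollary 7.** Some realization of $\mathcal T$ has gain at least $G(\pi)$, so $N(d,B)$ fixed observations suffice.

Next, let $\mathcal A$ consist of $B$ uniformly chosen elements of $\mathcal T$, or all of them if there are fewer. Any interval that meets $\mathcal T$ meets $\mathcal A$ with conditional probability at least $B/N(d,B)$. By (3),
$$\mathbb E\,G(\mathcal A)\ge \frac{B}{N(d,B)}\,G(\pi).$$
Theorem 4 shows that neither bound can be improved. □

**Proof of Theorem 8.** The lower bound is Theorem 5. For the upper bound, we may assume $B\ge2$. Fix a plan $\pi$ with budget $B$. In Steps 1–5, we also fix maps and clocks satisfying part 2 of Lemma 1.

*Step 1: The tree of active cells.* A *cell* is a tuple $c=(a,x,b,y)$ with $0\le a<b\le n+1$, where $x$ and $y$ are states at $a$ and $b$. It *covers* the edges $\{s,s+1\}$ with $a\le s<b$. Its *exterior* is the assignment given by the backward path from $(a,x)$ and the forward path from $(b,y)$.

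Run $\pi$ on the exterior until it stops or requests an index strictly between $a$ and $b$. Call $c$ *active* if both $a$ and $b$ have been observed by then. Its *birth* is the step at which the later of the two is observed. The root $(0,*,n+1,*)$ has birth zero.

Suppose $(t,z,b,y)$ is active and $t$ is observed after $b$. Let $a$ be the nearest index to the left of $t$ that was observed earlier, and let $x$ be its value. The exterior of $(a,x,b,y)$ is a restriction of that of $(t,z,b,y)$. So $(a,x,b,y)$ is active, has an earlier birth, and its run ends by requesting $t$. We call $(t,z,b,y)$ its *right child*. *Left children* $(a,x,t,z)$ are defined symmetrically.

The active cells thus form a tree. All children of a cell use the same index $t$, so there are at most $d$ on each side.

For $s\in[a,b]$, let $\Phi_s(c)$ be the set of states at $s$ whose backward paths pass through $(a,x)$. Let $\Psi_s(c)$ be the set of those whose forward paths pass through $(b,y)$. On the interval of a right child, $\Phi_s$ is a subset of the parent's and $\Psi_s$ is unchanged. For a left child, the roles are exchanged.

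*Step 2: Guides and families.* We assign two *guides* to each active cell. The guide $f$ is a backward path starting from a state in $\Phi_u(c)$, where $u\le b$ is the largest index at which this set is nonempty. The guide $g$ is a forward path starting from a state in $\Psi_v(c)$, where $v\ge a$ is the smallest index at which that set is nonempty. Within $[a,b]$, we have $f(s)\in\Phi_s(c)$ and $g(s)\in\Psi_s(c)$ whenever the respective set is nonempty.

A right child $(t,z,b,y)$ is a *main child* if $z=f(t)$. A left child $(a,x,t,z)$ is a main child if $z=g(t)$. All other children are *side children*. Main children inherit the restrictions of both guides, which are again valid guides. The root and side children choose theirs arbitrarily.

For a right side child, $\Phi_s$ omits the parent's $f(s)$ wherever it is nonempty. Hence $\max_s|\Phi_s|$, taken over the cell's interval, drops by at least one. Likewise, $\max_s|\Psi_s|$ drops at a left side child. Both maxima lie in $\{1,\dots,d\}$ and never increase. A downward path therefore contains at most $2d-2$ side children.

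A *family* consists of the root or a side child, called its *founder*, and all descendants reached through main children only. A downward path meets at most $2d-1$ families.

Wherever both guides are defined, put
$$D(s)=\kappa_s(f(s))-\kappa_s(g(s)).$$
By Lemma 1, $\kappa_s(f(s))$ is nondecreasing in $s$ and $\kappa_s(g(s))$ is nonincreasing, so $D$ is nondecreasing. Call a cell *regular* if $D$ is defined on all of $[a,b]$ and is either positive throughout or negative throughout. Main children of regular cells are regular.

*Step 3: A family has at most six irregular cells with any given birth.* Let $f,g,u,v$ belong to the founder. Every member has $a\le u$ and $b\ge v$. If a guide is undefined somewhere on a member's interval, that member covers $\{u,u+1\}$ or $\{v-1,v\}$. Any other irregular member either covers one of the at most two edges where the sign of $D$ changes, or has $D\equiv0$ on its interval.

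A cell has at most one main child covering a given edge. The members covering that edge thus lie on one downward path and have distinct births. The four edges account for at most four cells per birth.

The zeros of $D$ form an interval $J$. Since clocks at one index are distinct, $f=g$ on $J$. If $J$ is nonempty, there is thus a single full assignment that follows the backward path $f$ up to $\max J$ and the forward path $g$ from $\min J$ onward. It extends the exterior of every member whose interval lies in $J$. All these members arise in the one run of $\pi$ on this assignment, and each step of that run creates at most two cells.

*Step 4: A downward path meets regular cells in at most $2d-3$ families.* Fix an index $s$ in the interval of the last cell on the path. For each cell on the path, define
$$\Lambda=|\Phi_s|+|\Psi_s|+\mathbf 1\{\text{neither of }\Phi_s,\Psi_s\text{ contains the other}\}.$$
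The sets only shrink, so $\Lambda$ never increases along the path.

In a regular cell,
$$f(s)\in\Psi_s\quad\text{and}\quad g(s)\in\Phi_s\quad\text{cannot both hold.} \tag{4}$$
Indeed, the first would give $\kappa_b(g(b))\le\kappa_s(f(s))\le\kappa_b(f(b))$, so $D(b)\ge0$. The second would give $\kappa_a(f(a))\le\kappa_s(g(s))\le\kappa_a(g(a))$, so $D(a)\le0$. Together these contradict regularity.

By (4), a regular cell has $\Phi_s\ne\Psi_s$. Both are nonempty subsets of a set of size at most $d$, and it follows that
$$3\le\Lambda\le2d-1 .$$

We claim that $\Lambda$ strictly decreases from a regular cell to a side child. By symmetry, consider a right child. Its sets are $\Phi'_s\subseteq\Phi_s\setminus\{f(s)\}$ and $\Psi_s$. If $\Lambda$ did not decrease, then $\Phi'_s=\Phi_s\setminus\{f(s)\}$, the sets $\Phi_s,\Psi_s$ would be nested, and the sets $\Phi_s',\Psi_s$ would not. This forces $\Psi_s\subseteq\Phi_s$ and $f(s)\in\Psi_s$. But then $g(s)\in\Phi_s$, contradicting (4).

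If the path meets a regular cell in a family, it can leave that family only from a regular cell. Since $\Lambda$ has $2d-3$ possible values on regular cells, the assertion follows.

*Step 5: Counting active cells.* We show that
$$\#\{\text{active cells}\}=O_d(2^BB^{2d-4}),\qquad \#\{\text{active cells covering a given edge}\}=O_d(B^{2d-1}). \tag{5}$$

Split the path from the root to an active cell into $m\le2d-1$ segments, one per family. Within a segment, irregular cells precede regular ones. For segment $i$, define two numbers:

- $\alpha_i$ is the birth of its last irregular cell minus the birth of its founder, or zero if it has no irregular cell.
- $\beta_i$ is its number of regular cells minus one, or zero if it has no regular cell.

Births strictly increase along the path, so $\sum_i(\alpha_i+\beta_i)\le B$.

Fix $m$ and the set of segments containing regular cells, for which there are $O_d(1)$ choices. Given $\alpha_i$, $\beta_i$ and the founder of segment $i$, Step 3 leaves at most six choices for its last irregular cell. There are then at most two choices for its first regular cell, $2^{\beta_i}$ for its remaining cells, and $2d$ for the next founder. Given all the $\alpha_i$ and $\beta_i$, there are thus at most $(24d)^m2^{\sum_i\beta_i}$ paths.

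Put $r=B-\sum_i\beta_i$. For a given $r$, the $\alpha_i$ can be chosen in at most $(r+1)^{2d-1}$ ways. By Step 4, at most $2d-3$ segments contain regular cells. Their $\beta_i$ have a prescribed sum, so they can be chosen in at most $(B+1)^{2d-4}$ ways. The total is at most
$$O_d(1)\,(B+1)^{2d-4}\sum_{r\ge0}2^{B-r}(r+1)^{2d-1}=O_d(2^BB^{2d-4}).$$

For the second bound, note that all ancestors of a cell covering a given edge also cover it, and each has at most one main child that does. The path is then determined by at most $2d-1$ segment lengths and $O_d(1)$ choices of side children. This proves (5).

*Step 6: From cells to gains.* Each prior has full support, so $R_j$ has a supporting affine function at the prior. After subtracting it, we may assume that $R_j\ge0$ and that $R_j$ vanishes at the prior. Set $R_{n+1}=0$. For cells whose endpoint values have positive joint probability, define
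$$\rho(c)=\sum_{a<j\le b}R_j\big(P(X_j\mid X_a=x,X_b=y)\big),\qquad w(a,b)=\sum_{x,y}P(X_a=x,X_b=y)\,\rho(a,x,b,y).$$
By the Markov property, $G(\mathcal A)$ is the sum of $w(a,b)$ over consecutive elements $a,b$ of $\mathcal A\cup\{0,n+1\}$.

Run $\pi$ on the actual chain. Call $c$ *final* if, at the end, $a$ and $b$ are consecutive observed indices with values $x$ and $y$. In that event the run observes $a$ and $b$ without requesting anything between them. Part 1 of Lemma 1 therefore gives
$$P(c\text{ final})\le P(X_a=x,X_b=y)\,P(c\text{ active}),$$
where the last probability is over the random maps. Consequently,
$$G(\pi)=\sum_cP(c\text{ final})\,\rho(c)\le\mathbb E\sum_{(a,x,b,y)\text{ active}}w(a,b). \tag{6}$$

Let $V=\max_{|\mathcal A|\le B}G(\mathcal A)$ and $h=\lfloor B/2\rfloor$. Any collection of at most $h$ edge-disjoint intervals has total $w$ at most $V$, because a subset can observe all their endpoints. In particular, $w(a,b)\le V$ always.

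Call an interval *heavy* if $w(a,b)>V/h$. There are no $h$ edge-disjoint heavy intervals. Repeatedly take the heavy interval that ends first, mark its last edge, and discard all intervals covering that edge. The intervals taken are edge-disjoint, so fewer than $h$ edges are marked, and every heavy interval covers one of them.

In (6), bound the terms that are not heavy using the first part of (5), and the heavy terms using the second. This gives
$$G(\pi)\le\frac Vh\,O_d(2^BB^{2d-4})+hV\,O_d(B^{2d-1})=O_d(2^BB^{2d-5})\,V.\qquad\square$$

**Proof of Proposition 9.** The upper bound follows from Corollary 7. For the lower bound, let $N=N(d,B)$, and let $c_t$ be the label following dot $t$ in $F(1,B)$. We use natural logarithms and let a parameter $K$ tend to infinity, with $d$ and $B$ fixed.

Put $p_t=\exp(-K^t)$. Define a distribution $m_t$ on $\{0,\dots,d\}$ by $m_t(d)=p_t$ and $m_t(x)=p_t^2$ for $1\le x<d$, with the remaining mass on $0$. Let $Y_1\sim m_1$ and make state $0$ absorbing. From $Y_t=x\ge1$, move to each $y\ge1$ satisfying $\min(y,c_t)=x$ with probability $m_{t+1}(y)/m_t(x)$, and otherwise move to $0$.

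For large $K$ these are valid transitions, and $Y_t\sim m_t$. Moreover, $Y_t=d$ forces $Y_1,\dots,Y_t$ to agree with the signature of $t$. We have
$$H(Y_t)=(1+o(1))\,p_tK^t,\qquad I(Y_{t-1};Y_t)=O(p_tK^{t-1})\quad(t\ge2).$$
For the second estimate, write the mutual information as the expected divergence of $P(Y_{t-1}\mid Y_t)$ from $m_{t-1}$. This divergence is at most $2K^{t-1}$ when $Y_t\ne0$, an event of probability $O(p_t)$. When $Y_t=0$, it is at most $-\log m_t(0)=O(p_t)$.

Form the chain $X$ by replacing each $Y_t$ with a block of $\lceil1/(p_tK^t)\rceil$ identical copies. Under a subset, a block containing an observation gains at most $1+o(1)$. Any other block gains $o(1)$ by the data processing inequality, since only earlier observations are available to it. So every subset of size at most $B$ gains at most $B+o(1)$.

Now run the plan of Section 4.2 on the first copy in each block, stopping upon seeing $0$. The gain at a variable is the expected divergence of its posterior from its prior. Whenever $Y_t=d$, the plan observes this value, so every copy of $Y_t$ gains at least $p_t\log(1/p_t)=p_tK^t$. Each block thus gains at least one, and the plan gains at least $N$. □

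**Proof of Proposition 10.** Take a complete $(d-1)$-ary tree with $B$ levels and states $\{0,\dots,d-1\}$. The root is uniform on the nonzero states. The $i$th child of a node is uniform on the nonzero states if its parent has value $i$, and is $0$ otherwise.

If a node has value $1$, all its ancestors point toward it. The plan that follows these pointers from the root therefore observes it within $B$ steps. Apply Lemma 2 with every $z_t=1$, and note that the tree has at least $(d-1)^{B-1}$ nodes. □
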